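# On the Exact Cost of Sample Reuse in PPO-Clip

Claude

*Autonomous unpublished manuscript*

## Abstract

PPO-Clip takes $K$ gradient steps on each batch of samples. We determine what this reuse costs when the action probabilities are smooth in the parameter and the score function may be unbounded. With the best constant learning rate and batch size, the worst-case number of samples needed to reach an $\varepsilon$-stationary point is $\Theta(\varepsilon^{-4K})$, against $\Theta(\varepsilon^{-4})$ for policy gradient. For $K\ge2$ and learning rates $n^{-\alpha}$ with $0<\alpha\le1$, the gradient vanishes almost surely on every instance if and only if $\alpha>1-1/(2K)$. The Robbins–Monro condition is therefore insufficient, and the failure already occurs in a two-armed bandit with one parameter. We also find the exact sample exponent for general ratio-based surrogates with power-law growth. Reuse preserves the policy gradient rate exactly when the weight on the score grows no faster than the square root of the ratio. Dual-clip PPO meets this condition, and PPO-Clip does not.

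## 1 Introduction

Proximal policy optimization (PPO) differs from policy gradient in two ways (Schulman et al., 2017). It uses each batch several times, and it clips the ratio of the new policy to the old one. Reuse is meant to save samples, and clipping is meant to make reuse safe. We ask whether it does.

Jin, Li and Wang (2024) proposed a general setting for this question. They require smooth action probabilities and place no bound on the score function. Their conclusions are almost sure stationarity under Robbins–Monro learning rates and a rate of the same order as that of policy gradient. However, their surrogate takes the minimum before multiplying by the advantage, so it discards large ratios for both signs of the advantage. The objective of Schulman et al. keeps a large ratio when the advantage is negative.

This unclipped branch is known in practice. Wang et al. (2020) showed that clipping does not confine the ratio, Garg et al. (2021) measured heavy tails in PPO's gradients, and Ye et al. (2020) added a second clip for negative advantages. To our knowledge, its effect on the order of convergence has not been determined.

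The difficulty is a feedback within one batch. Suppose an action of probability $p$ is drawn, with $p$ far below the learning rate $\eta$. Its score can have size $p^{-1/2}$. A step intended to suppress the action can then overshoot a minimum of its probability and make it much more likely. The clip stays inactive, and each further step multiplies the displacement by about $\eta/p$. After $K$ steps the displacement is $\sqrt p\,(\eta/p)^K$. This is of order one when $p=\eta^{2K/(2K-1)}$, a probability much larger than the $\eta^2$ that standard stochastic approximation can absorb.

We prove that this calculation gives the exact worst case. More generally, suppose the surrogate weights the score by a factor that grows like $r^\beta$ in the ratio $r$. The sample complexity is then

$$\Theta(\varepsilon^{-4\kappa}),\qquad \kappa=1+\nu+\dots+\nu^{K-1},\qquad \nu=\max\{2\beta-1,0\}.$$

| Update, with $K$ steps per batch | Samples for $\lVert\nabla V\rVert\le\varepsilon$ |
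|---|---|
| Dual-clip PPO, truncated ratios, or the surrogate of Jin et al. | $\Theta(\varepsilon^{-4})$ |
| **PPO-Clip** | $\Theta(\varepsilon^{-4K})$ |
| No clipping | $\Theta(\varepsilon^{-4K})$ |
| Quadratic penalty on the ratio | $\Theta(\varepsilon^{-2(3^K-1)})$ |

The lower bounds hold for every batch size and apply to the best outer iterate. Thus the original clip does not improve the worst-case exponent of the unclipped method, while a second clip restores the exponent of policy gradient.

## 2 Preliminaries

### 2.1 Markov Decision Process

Let $(\mathcal S,\mathcal A,P,R,\gamma)$ be a finite discounted MDP with rewards in $[0,1]$ and initial state $s_0$. Write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the value, action value and advantage functions. For a policy $\pi_\theta$ with $\theta\in\mathbb R^d$, let $d_\theta$ be the normalized discounted state distribution. We maximize

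$$V(\theta):=(1-\gamma)V^{\pi_\theta}(s_0)\in[0,1].$$

A point is $\varepsilon$-stationary if $\|\nabla V(\theta)\|\le\varepsilon$. A bandit is an MDP with one state.

### 2.2 Policy Gradient

The policy gradient theorem (Williams, 1992; Sutton et al., 1999) states that

$$\nabla V(\theta)=\sum_{s,a}d_\theta(s)A^{\pi_\theta}(s,a)\nabla\pi_\theta(a|s).\tag{1}$$

Stochastic ascent along (1) needs $O(\varepsilon^{-4})$ samples under moment conditions on the policy (Yuan et al., 2022). This order is optimal for stochastic gradient descent (Drori and Shamir, 2020) and in the general first-order oracle model (Arjevani et al., 2023).

Scores of size $\pi^{-1/2}$ arise whenever a probability has a quadratic zero. Examples include escort policies of power two (Mei et al., 2020), Hadamard policies (Liu et al., 2023) and Born-rule policies (Jerbi et al., 2021).

### 2.3 Proximal Policy Optimization with Clipped Surrogate Objective

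Let $r=\pi_\theta(a|s)/\pi_{\theta_{\rm old}}(a|s)$, and let $\operatorname{clip}$ denote projection onto $[1-\delta,1+\delta]$, where $\delta\in(0,1)$. In this paper, PPO-Clip means ascent on the original per-sample objective

$$\min\{r\tilde A,\ \operatorname{clip}(r)\tilde A\},\tag{2}$$

where $\tilde A$ is an advantage estimate. Jin et al. (2024) use $\min\{r,\operatorname{clip}(r)\}\tilde A$, which differs from (2) when $\tilde A<0$.

Other analyses address different aspects of the method. Huang et al. (2024) prove global convergence of a variant through a hinge-loss formulation. Döring et al. (2026) obtain stationarity bounds under random reshuffling. Su et al. (2026) treat learned critics under a KL budget at every inner iterate. Dai et al. (2026) prove global convergence for regularized tabular softmax policies, whose score is bounded.

## 3 Setting and Results

We first give a sufficient condition for convergence (Theorem 3.1). We then show that it is sharp for PPO-Clip (Theorem 3.2) and determine the sample complexity (Theorem 3.3).

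### 3.1 Formulation

At outer iteration $n$, draw $B$ samples $(s_j,a_j,\tilde A_j)$ under $\pi_{\theta_n}$. Set $\theta_{n,0}=\theta_n$ and perform

$$\theta_{n,k+1}=\theta_{n,k}+\frac{\eta_n}{B}\sum_{j=1}^B w\!\left(\frac{\pi_{\theta_{n,k}}(a_j|s_j)}{\pi_{\theta_n}(a_j|s_j)},\tilde A_j\right)\nabla\ln\pi_{\theta_{n,k}}(a_j|s_j),\qquad 0\le k<K.\tag{3}$$

Then set $\theta_{n+1}=\theta_{n,K}$. A term with ratio zero is defined to be zero. Our $K$ is $T-1$ in the notation of Jin et al.

A per-sample objective $f(r,A)$ has weight $w=r\,\partial_r f$, with either one-sided derivative at a kink. For PPO-Clip, $w(r,A)=rA$, except that $w=0$ when $A>0$ and $r>1+\delta$, or when $A<0$ and $r<1-\delta$.

We write $\mathbb E_n$ for expectation given the history $\mathcal F_n$ before batch $n$.

### 3.2 Assumptions

The condition on the policy is that of Jin et al.

**Assumption 3.1.** *For every $(s,a)$, the map $\theta\mapsto\nabla\pi_\theta(a|s)$ is $L$-Lipschitz.*

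We use unbiased sampling, so that any failure is caused by the update itself. The samples in a batch may be dependent.

**Assumption 3.2.** *Given $\mathcal F_n$, each $(s_j,a_j)$ has law $d_{\theta_n}(s)\pi_{\theta_n}(a|s)$. Also $|\tilde A_j|\le A_{\max}$ and*
$$\mathbb E_n[\tilde A_j\mid s_j,a_j]=A^{\pi_{\theta_n}}(s_j,a_j)-b_n(s_j)$$
*for some $\mathcal F_n$-measurable baseline $b_n$.*

**Assumption 3.3.** *There are $\beta\ge1/2$ and $C_w$ such that, for every value $A$ that the estimates can take,*
$$|w(r,A)-A|\le C_w|r-1|\quad(\tfrac14\le r\le4),\qquad |w(r,A)|\le C_w\max\{r^{1/2},r^\beta\}\quad(r>0).$$

The common surrogates fall into three groups.

- We have $\beta=1/2$ for the surrogate of Jin et al., for truncated weights $\min\{r,c\}A$ with $c\ge1$, and for dual-clip PPO. The last of these modifies PPO-Clip by setting $w=0$ when $A<0$ and $r$ exceeds a constant $c>1$.
- We have $\beta=1$ for PPO-Clip and for the unclipped objective $rA$.
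- We have $\beta=2$ for the penalized objective $rA-|A|(r-1)^2/(2\delta)$ of Xie et al. (2025).

Define

$$\nu=2\beta-1,\qquad \kappa_0=0,\qquad \kappa_{k+1}=1+\nu\kappa_k,\qquad \kappa=\kappa_K,\qquad q=\frac{2\kappa}{2\kappa-1}\in(1,2].$$

The sequence $\kappa_k$ is nondecreasing. For PPO-Clip, $\kappa=K$.

Unless stated otherwise, $C$ and $c$ denote positive constants depending on $L,|\mathcal A|,\gamma,A_{\max},K,B$ and $w$. They do not depend on $d$ or $n$.

### 3.3 Results

Let $\hat g_n=B^{-1}\sum_j\tilde A_j\nabla\ln\pi_{\theta_n}(a_j|s_j)$ be the ordinary policy gradient estimate. Define $Z_n$ and $z_n$ by

$$\theta_{n+1}=\theta_n+K\eta_n\hat g_n+Z_n,\qquad z_n=\min\{1,\|Z_n\|\}.$$

The variance of $Z_n$ admits no uniform bound in general. Since $V$ is bounded, it is enough to control $z_n$.

**Lemma 3.1.** *Suppose Assumptions 3.1–3.3 hold and $\eta_n\le1$. Then $\mathbb E_n\hat g_n=\nabla V(\theta_n)$, $\mathbb E_n\|\hat g_n\|^2\le C$, and*
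$$\mathbb E_nz_n^2\le C\eta_n^q,\qquad \mathbb E_nz_n\le C\eta_n^{(1+q)/2},\tag{4}$$
$$\mathbb E_nV(\theta_{n+1})\ge V(\theta_n)+\frac{\eta_n}2\|\nabla V(\theta_n)\|^2-C\eta_n^q.\tag{5}$$

*Proof.* We drop the index $n$ where possible. Let $p_j=\pi_{\theta_n}(a_j|s_j)$ and $p=\min_jp_j$. For every nonnegative function $f$, Assumption 3.2 gives

$$\mathbb E_nf(p)\le\sum_j\mathbb E_nf(p_j)\le B|\mathcal A|\sup_{0<t\le1}tf(t).\tag{6}$$

By Lemma A.1, $\|\hat g\|\le C/\sqrt p$, so $\mathbb E_n\|\hat g\|^2\le C$. The same lemma shows that $\nabla\pi=0$ wherever $\pi=0$. Unbiasedness therefore follows from (1).

**Step 1: growth in the inner loop.** Put $M=\eta/p$ and $D_k=\max_{i\le k}\|\theta_{n,i}-\theta_n\|/\sqrt p$. Since $\sqrt\pi$ is Lipschitz, every sampled ratio at step $k$ satisfies $|\sqrt r-1|\le CD_k$. The corresponding summand in (3) has norm at most

$$C_w\max\{r^{1/2},r^\beta\}\sqrt{\frac{2L}{rp_j}}\le\frac{C(1+D_k)^\nu}{\sqrt p}.$$

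Hence $D_{k+1}\le D_k+CM(1+D_k)^\nu$. By induction,

$$D_K\le CM\ \text{ if }M\le1,\qquad D_K\le CM^\kappa\ \text{ if }M\ge1.\tag{7}$$

**Step 2: the remainder.** Suppose first that $p\ge\eta$. We claim that each summand in (3) differs from its value at $k=0$ by at most $CD_K/\sqrt p$. The difference is

$$\Big(\frac{w(r,\tilde A_j)}r-\tilde A_j\Big)\frac{\nabla\pi_{\theta_{n,k}}}{p_j}+\tilde A_j\frac{\nabla\pi_{\theta_{n,k}}-\nabla\pi_{\theta_n}}{p_j}.$$

If $r\in[1/4,4]$, the first bracket is $O(|r-1|)=O(D_K)$. The claim then follows from Lemma A.1 and Assumption 3.1. If $r\notin[1/4,4]$, then $c\le D_K\le C$, and both the current summand and its initial value are $O(p^{-1/2})$. This proves the claim.

Combining the claim with (7), and using (7) directly when $p<\eta$, we obtain

$$\|Z\|\le C\eta^2p^{-3/2}\ \text{ if }p\ge\eta,\qquad \|Z\|\le C\sqrt p\,(\eta/p)^\kappa\ \text{ if }p<\eta.$$

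For $t\ge\eta$ we have $t\cdot\eta^4t^{-3}\le\eta^2\le\eta^q$. For $t<\eta$ we have

$$\min\{t,\ t^{2-2\kappa}\eta^{2\kappa}\}\le\eta^q,$$

because the first entry increases in $t$, the second is nonincreasing, and they agree at $t=\eta^q$. Thus (6) gives the first bound in (4).

Inequality (6) also gives $\mathbb P_n(p<\eta)\le C\eta$ and $\mathbb E_n[z\mathbf 1_{p\ge\eta}]\le C\eta^{3/2}$. Cauchy–Schwarz on the event $\{p<\eta\}$ now gives the second bound in (4).

**Step 3: the recursive inequality.** For any point $\theta'$,

$$V(\theta'+Z)\ge V(\theta')-\|\nabla V(\theta')\|z-Cz^2.$$

This follows from smoothness when $\|Z\|\le1$ and from $0\le V\le1$ otherwise. Take $\theta'=\theta_n+K\eta\hat g$ and use smoothness again:

$$V(\theta_{n+1})\ge V(\theta_n)+K\eta\langle\nabla V(\theta_n),\hat g\rangle-\|\nabla V(\theta_n)\|z-C\eta^2\|\hat g\|^2-Cz^2.$$

Take expectations and apply (4). Since $C\|\nabla V\|\eta^{(1+q)/2}\le\frac\eta2\|\nabla V\|^2+C'\eta^q$, we obtain (5). $\square$

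The lemma gives a convergence theorem that covers the original objective (2).

**Theorem 3.1.** *Suppose Assumptions 3.1–3.3 hold, with deterministic learning rates $\eta_n\in(0,1]$. Then*
$$\frac{\sum_{t\le n}\eta_t\,\mathbb E\|\nabla V(\theta_t)\|^2}{\sum_{t\le n}\eta_t}\le\frac{2+C\sum_{t\le n}\eta_t^q}{\sum_{t\le n}\eta_t}.\tag{8}$$
*If $\sum_n\eta_n=\infty$ and $\sum_n\eta_n^q<\infty$, then $\nabla V(\theta_n)\to0$ almost surely and in mean square.*

*Proof.* Summing (5) gives (8). Under the summability conditions, it also gives

$$\sum_n\eta_n\|\nabla V(\theta_n)\|^2<\infty\quad\text{a.s.}\tag{9}$$

By (4), $\sum_nz_n^2<\infty$ almost surely, so eventually $z_n=\|Z_n\|$. The martingales $\sum_n\eta_n(\hat g_n-\nabla V(\theta_n))$ and $\sum_n(z_n-\mathbb E_nz_n)$ are bounded in $L^2$ and hence converge. Since $\nabla V$ is bounded and $\mathbb E_nz_n\le C\eta_n$, almost surely

$$\|\theta_m-\theta_n\|\le C\sum_{t=n}^{m-1}\eta_t+o(1)$$

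as $n\to\infty$, uniformly in $m\ge n$.

We finish with the usual crossing argument (Bertsekas and Tsitsiklis, 2000). Suppose $\|\nabla V(\theta_n)\|\ge2\varepsilon$ infinitely often. Since $\nabla V$ is Lipschitz, its norm stays above $\varepsilon$ on infinitely many disjoint intervals, each with total learning rate at least $c\varepsilon$. This contradicts (9). Mean-square convergence follows by bounded convergence. $\square$

When $\beta=1/2$ we have $q=2$, which recovers the conclusion of Jin et al. for their surrogate under unbiased sampling. For PPO-Clip with $\eta_n\propto n^{-\alpha}$, Theorem 3.1 requires $\alpha>1-1/(2K)$. One fixed instance shows that this requirement is necessary for every $K\ge2$.

**Theorem 3.2.** *Consider the bandit in which action $0$ pays $1$ and action $1$ pays $0$, with*
$$\pi_\theta(1)=\frac{\theta^2}{1+\theta^2},\qquad\theta\in\mathbb R.$$
*Let $B=1$ and $\tilde A=UA^{\pi_{\theta_n}}(a)$, where $U$ is uniform on $[0,2]$ and drawn independently at each iteration. Run PPO-Clip from any $\theta_1\ne0$, with any $K\ge2$ and $\delta\in(0,1)$. If*
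$$\eta_n=\eta_1n^{-\alpha},\qquad 0<\eta_1\le1,\qquad 0<\alpha\le1-\frac1{2K},$$
*then $\limsup_n|V'(\theta_n)|>0$ almost surely.*

The policy here is $2$-smooth. The advantage estimates are bounded, unbiased and of the correct sign. For $\alpha>1/2$ the learning rates satisfy the Robbins–Monro condition. Thus Theorem 3.2 of Jin et al. does not extend to objective (2). With ten steps per batch, convergence fails even at $\alpha=0.95$. The proof is in Appendix A.2.

We now turn to the main result, in which the learning rate and batch size may be tuned to the sample budget.

**Theorem 3.3.** *Fix $K$ and a weight $w$ satisfying Assumption 3.3. Run (3) for $n$ iterations, and let $N=nB$.*

*(i) Under Assumptions 3.1 and 3.2, with $B$ fixed and constant learning rate $n^{-1/q}$,*
$$\frac1n\sum_{t=1}^n\mathbb E\|\nabla V(\theta_t)\|^2\le CN^{-1/(2\kappa)}.$$

*(ii) Suppose the estimates may take the values $0$ and $A_0\in\{-1,1\}$, and that $w(r,0)=0$ for all $r$. If $\beta>1/2$, suppose also that $|w(r,A_0)|\ge c_wr^\beta$ for all $r\ge1$, where $c_w>0$.*

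*Then for every $n,B\ge1$ and every constant learning rate $\eta\in(0,B]$, there is a three-armed bandit with a strictly positive policy, satisfying Assumptions 3.1 and 3.2 with $L=A_{\max}=1$ and independent samples, such that*
$$\mathbb P\Big(\min_{t\le n+1}\|\nabla V(\theta_t)\|^2\ge cN^{-1/(2\kappa)}\Big)\ge\frac9{10}.$$
*Here $c$ depends only on $K$ and $w$.*

Part (i) follows from (8) and the identity $1-1/q=1/(2\kappa)$. Part (ii) is proved in Appendix A.3. Every surrogate listed in Section 3.2 satisfies its hypotheses with $A_0=-1$, which gives the table in the introduction. For $K\ge2$, we have $\kappa=1$ exactly when $\beta=1/2$.

The theorem also shows what the original clip does achieve. If all advantage estimates are nonnegative, PPO-Clip satisfies Assumption 3.3 with $\beta=1/2$. The unclipped method still satisfies part (ii) with $A_0=1$ and $\beta=1$. On this class, clipping reduces the complexity from $\Theta(\varepsilon^{-4K})$ to $\Theta(\varepsilon^{-4})$.

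## 4 Conclusion and Future Works

For smooth policies, each additional step on a batch multiplies the worst-case sample complexity of PPO-Clip by a factor of order $\varepsilon^{-4}$. It also narrows the range of learning rates that guarantee convergence. The loss comes from large ratios paired with negative advantages, and a weight of at most square-root growth removes it.

These are worst-case results for update (3). The mechanism needs large scores, so it does not apply to tabular softmax policies. The instance in Theorem 3.3 depends on the hyperparameters, and its dimension grows with $N$. We have not proved a sample lower bound for general varying learning rates. It would be useful to find the corresponding exponents for Adam, gradient-norm clipping and KL-based early stopping.

## A Appendix

### A.1 Auxiliary Lemmas

The inequality in the first lemma goes back to Glaeser (1963). It is also the starting point of Jin et al.

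**Lemma A.1.** *Under Assumption 3.1, $\|\nabla\pi_\theta(a|s)\|\le\sqrt{2L\pi_\theta(a|s)}$, and $\sqrt{\pi_\theta(a|s)}$ is $\sqrt{L/2}$-Lipschitz. Moreover, $\nabla V$ is bounded and Lipschitz.*

*Proof.* Smoothness gives $0\le\pi(\theta-\nabla\pi(\theta)/L)\le\pi(\theta)-\|\nabla\pi(\theta)\|^2/(2L)$. For the second claim, differentiate $\sqrt{\pi+h}$ and let $h\downarrow0$.

Finally, $V^\pi=(I-\gamma P_\pi)^{-1}R_\pi$. Its first two derivatives in $\pi$ are bounded in terms of $\gamma$, with respect to the norm $\max_s\|\cdot\|_1$. The chain rule gives the last claim. $\square$

The second lemma prevents a large inner step from being cancelled by the next one.

**Lemma A.2.** *For every integer $D$ and every $h>0$, there is $c>0$ such that each positive rational function $f$ on $[1,2]$ of degree at most $D$ satisfies*
$$\operatorname{Leb}\{U\in[1,2]:|1-U/f(U)^2|\le c\}\le h.$$

*Proof.* Suppose not. Then there are $c_i\to0$ and $f_i=P_i/Q_i$ such that $|P_i^2-UQ_i^2|\le c_iP_i^2$ on sets of measure greater than $h$. Normalize the joint coefficient vector of $(P_i,Q_i)$, and pass to a subsequence with nonzero limit $(P,Q)$.

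The points that lie in infinitely many of these sets have measure at least $h$. At such points $P^2=UQ^2$, so this identity holds for all $U$. That is impossible, since the two sides have degrees of different parity. $\square$

### A.2 Proof of Theorem 3.2

In this proof $q=2K/(2K-1)<2$ and $\alpha q\le1$. Constants may also depend on $\eta_1$ and $\alpha$, and $n$ is always sufficiently large.

The iterate occasionally lands very near zero and waits there for a long time, as in the trap model of Bouchaud (1992). We show that it keeps finding points from which the next draw of action $1$ throws it a constant distance.

Write $x=x_0$ for the outer iterate at time $t$ and $x_k$ for the inner iterates. An unclipped step is

$$x_{k+1}=x_k\Big(1-\frac{2\eta_tUx^2}{(1+x_k^2)^2}\Big)\qquad\text{for action }0,\tag{10}$$

$$x_{k+1}=x_k(1-u_k),\quad u_k=\frac u{(1+x_k^2)^2},\quad u=\frac{2\eta_tU}{x^2}\qquad\text{for action }1.\tag{11}$$

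For action $1$, the loop freezes once $\pi_{x_k}(1)<(1-\delta)\pi_x(1)$. Each unclipped $x_k$ is a rational function of $U$, with degree bounded in terms of $K$, that equals $x$ at $U=0$. In particular, almost surely no iterate is zero.

**Step 1: a reduction.** We have $V(\theta)=1/(1+\theta^2)$. We claim that $V'(\theta_n)\to0$ implies $\theta_n\to0$.

If $V'(\theta_n)\to0$, then eventually $|\theta_n|\notin[1/2,1]$. When $|x|\ge1$, either action multiplies $x$ by a factor in $[1-C\eta_t,1]$. A late iterate with $|\theta_n|>1$ would therefore confine all later moduli to $[1,|\theta_n|]$, where $|V'|$ is bounded below. This proves the claim.

It now suffices to find $c,c_*>0$ such that, for all large $n$,

$$\mathbb P\Big(\sup_{t\ge n}|\theta_t|\ge c_*\ \Big|\ \mathcal F_n\Big)\ge c.\tag{12}$$

Lévy's zero–one law then gives $\limsup_n|\theta_n|\ge c_*$ almost surely. We take $c_*\le1/10$, so we may assume $0<|\theta_n|\le1/10$.

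Set $\zeta_t=t^{-\alpha q/2}$. Then

$$\zeta_t^2\ge1/t,\qquad \eta_t/\zeta_t^2\to\infty,\qquad \eta_t^K\zeta_t^{1-2K}=\eta_1^K.\tag{13}$$

Fix $\Lambda\ge10$ with $4^K(\Lambda/2)^{1-2K}\le1/10$.

**Step 2: proof of (12) when $|\theta_n|\le\Lambda\zeta_n$.** Consider the next $\lceil\theta_n^{-2}\rceil$ iterations. By (10), until action $1$ is drawn, the modulus stays between $|\theta_n|/2$ and $|\theta_n|$. With probability at least $c$, action $1$ is therefore first drawn at a time $t\le n+\theta_n^{-2}$.

At that time $|\theta_t|\le2\Lambda\zeta_t$. Indeed, if $\theta_n^{-2}\le n$, then $t\le2n$ and $\zeta_t\ge\zeta_n/\sqrt2$. Otherwise $\theta_n^2\le2/t\le2\zeta_t^2$.

Apply Lemma A.2 with $h=1/(2K)$ to the functions $|x|(1+x_k^2)/\sqrt{2\eta_t}$ for $k<K$. With probability at least $1/4$, we have $U\ge1$ and $|1-u_k|\ge c$ for all these $k$. On this event, for some $c_1\in(0,1)$,

$$|1-u_k|\ge c_1\max\{1,u_k\}.$$

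Until $|x_k|$ first exceeds $1$, each multiplier has modulus at least $c_1u/4$, which exceeds $1$ by (13). Afterwards the modulus stays above $c_1^K$. Hence the clip is never active, and

$$|x_K|\ge\min\{c_1^K,\ |x|(c_1u/4)^K\}\ge c_*.$$

The last inequality uses $|x|u^K\ge\eta_t^K(2\Lambda\zeta_t)^{1-2K}$ and (13).

**Step 3: one-step estimates for larger iterates.** Now suppose $\Lambda\zeta_n<|\theta_n|\le1/10$. Put

$$\eta=\eta_n,\qquad \zeta=\zeta_n,\qquad m=\lfloor\zeta^{-2}\rfloor\le n,\qquad \lambda=\zeta/\sqrt\eta.$$

Then $\lambda$ tends to zero as a power of $\eta$. During the next $m$ iterations, $\eta_t\in[\eta/2,\eta]$.

Call a visit to $\{|\theta|\le\Lambda\zeta/2\}$ a *success*. Step 2 applies after any success in this period. Let $\tau$ be the number of iterations until success, capped at $m$. All statements below concern the process stopped at $\tau$.

Use the scaled position $y=|\theta|/\sqrt\eta$, and let $y^+$ be its value after one iteration. A *low draw* is a draw of action $1$ at $y\le4K$. A *middle draw* is a draw of action $1$ at $y\in[1/4,1]$. We need five facts.

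**(a)** *All draws of action $0$ at $y\le4K$ together change $y$ by a factor $1-o(1)$.*

By (10), this factor is $1-O(m\eta^2)$, and $m\eta^2=O(\eta^{2-q})$.

**(b)** *An excursion in $\{y>4K\}$ has expected length at most $C\eta^{-1}\ln(1/\eta)$ and ends at $y\ge1$.*

Here $u\le1/(4K^2)$, so an iteration multiplies $y$ by a factor in $[1/2,1]$. Action $1$ has probability at least $x^2/2$, and its first step lowers $\ln y$ by at least $c\eta U/x^2$. Thus $\ln y$ has drift at most $-c\eta$. It starts below $\ln(1/\eta)$, since (c) below shows that $|\theta|$ remains at most $1/10$. Optional stopping gives the bound.

**(c)** *A low draw keeps $|\theta|\le1/10$ and satisfies $\mathbb P(y^+\le h)\le Ch$ for all $h>0$.*

By (11), (13) and the choice of $\Lambda$,

$$|x_k|\le|x|\max\{1,4\eta/x^2\}^K\le1/10.$$

Hence $u_k\in[0.98u,u]$. The scaled position after the first step is

$$y_1=\Big|y-\frac{2(\eta_t/\eta)U}{y(1+x^2)^2}\Big|,\tag{14}$$

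whose density is at most $Cy\le C$. It remains to show that $y^+\ge cy_1$.

This is immediate if the loop freezes after one step. If $u\ge3$, all later multipliers have modulus at least $1$. In the remaining case, $u<3$, so all $x_k$ are $O(\sqrt\eta)$ and $u_k=u+O(\eta)$. Since the loop did not freeze, $|1-u_0|\ge\sqrt{1-\delta}-O(\eta)$. Every later multiplier then has modulus at least $\sqrt{1-\delta}/2$.

**(d)** *A middle draw produces success with probability at least $c\lambda$.*

The expression inside the absolute value in (14) is uniform on an interval of length at most $16$ that contains $[0,y]$. If it falls in $[0,\lambda]$, the loop freezes there, which is a success.

**(e)** *From any position, with probability at least $c$, a middle draw or the time $\tau$ occurs within $C$ low draws.*

Suppose $y\in(1,4K]$. Restricting $U$ to a suitable fixed interval of small positive numbers makes a low draw multiply $y$ by a factor in $[1/2,1-c]$. A bounded number of such draws brings $y$ into $[1/2,1]$. By (a), the next low draw is then a middle draw.

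If a low draw occurs at $y<1/4$, then $U\ge1$ gives $u\ge16$ and $y^+\ge y_1>1$. By (b), this case and the case $y>4K$ both reduce to the previous one.

**Step 4: success has probability bounded below.** Let $N_{\rm low}$ and $N_{\rm mid}$ count the low and middle draws during the first $\tau$ iterations. By (e) and (d),

$$\mathbb E_nN_{\rm low}\le C(1+\mathbb E_nN_{\rm mid}),\qquad \mathbb P_n(\text{success})\ge c\lambda\,\mathbb E_nN_{\rm mid}.\tag{15}$$

Before success, action $1$ has probability at least $\Lambda^2\zeta^2/8$. Together with (b), this bounds the expected time to the first low draw by

$$\frac8{\Lambda^2\zeta^2}+\frac{C\ln(1/\eta)}\eta\le\frac m4.$$

After an unsuccessful low draw that lands at $y^+$, facts (a) and (b) bound the expected time to the next one by $C\eta^{-1}((y^+)^{-2}+\ln(1/\eta))$. By (c),

$$\mathbb E\big[(y^+)^{-2}\mathbf 1_{y^+>\lambda}\big]\le\int_\lambda^\infty2h^{-3}\cdot Ch\,dh\le\frac{C}{\lambda}.$$

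Summing over the low draws gives

$$\mathbb E_n\tau\le\frac m4+\frac C{\eta\lambda}\,\mathbb E_nN_{\rm low}.$$

If success has probability at most $1/2$, then $\mathbb E_n\tau\ge m/2$. It follows that $\mathbb E_nN_{\rm low}\ge cm\eta\lambda\ge c/\lambda$, and (15) gives $\mathbb P_n(\text{success})\ge c$. In either case, success has probability bounded below. Combining this with Step 2 proves (12). $\square$

### A.3 Proof of Theorem 3.3(ii)

The instance has many long, shallow slopes. Whenever a certain rare action is drawn, the inner loop moves the parameter to the start of an unused slope. We prescribe values and gradients along the possible iterates, in the spirit of Drori and Shamir (2020). Constants in this proof depend only on $K$ and $w$.

**Step 1: scales and nodes.** Let $J=K$ if $\beta>1/2$, and let $J=1$ if $\beta=1/2$. In both cases $\kappa_J=\kappa$. Put

$$\mu=\eta/B\le1,\qquad M=\mu^{-1/(2\kappa-1)}\ge1,\qquad \ell_k=M^{\kappa_k-\kappa}\quad(0\le k\le J).$$

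Then $\ell_0\le\dots\le\ell_J=1$, $\ell_0^2=\mu^q$, and $\mu=M\ell_0^2$.

The parameter is $\theta=(\xi,y)$, where $\xi\in\mathbb R^J$ and $y=(y_0,\dots,y_{KN})$. We start at $\theta_1=0$. Let $e_1,\dots,e_J$ be the standard basis of $\mathbb R^J$, and put $e_0=0$.

The *nodes of level $k$*, for $0\le k<J$, are the points

$$je_J+m\ell_ke_k,\qquad j\in\mathbb Z,\quad m=1,2,\dots$$

Thus the nodes of level $0$ are the points $je_J$. Two distinct nodes of levels $k$ and $k'$ are at distance at least $\max\{\ell_k,\ell_{k'}\}$.

For $0\le k<J$, define

$$v_k=\ell_{k+1}e_{k+1}-\ell_ke_k,\qquad r_k=\frac{\ell_0^2+\ell_k^2}{2\ell_0^2},\qquad g_k=\frac{\ell_0^2+\ell_k^2}{2\ell_k\,\mu\,w(r_k,A_0)}\,v_k.$$

We have $r_0=1$, $w(1,A_0)=A_0$, and $r_k\ge\max\{1,M^{2\kappa_k}/2\}$. The growth hypothesis, which is needed only for $k\ge1$, gives

$$\|g_k\|\le\frac{C\ell_k\ell_{k+1}}{\mu M^{2\beta\kappa_k}}=CM^{\kappa_k+\kappa_{k+1}-1-2\beta\kappa_k}=C.\tag{16}$$

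**Step 2: the bandit.** Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $1$ near zero and has compact support in $(-1/2,1/2)$. For a node $X$, write $k(X)$ for its level. With $\sigma\in(0,1]$ to be chosen, define

$$G(\xi)=c_0\Big[\ell_0^2+\sum_X\varphi\Big(\frac{\|\xi-X\|}{\ell_{k(X)}}\Big)\big(\ell_{k(X)}+\langle g_{k(X)},\xi-X\rangle\big)^2\Big],$$

$$H(\xi,y)=\frac38+c_0\sum_{j=0}^{KN}\varphi(\xi_J-j)\sin(\sigma y_j).$$

The terms in each sum have disjoint supports. By (16), a term of level $k$ in $G$ has the form $\ell_k^2\Psi_k((\xi-X)/\ell_k)$, where the $C^2$ norm of $\Psi_k$ is at most $C$. We can therefore fix a small constant $c_0>0$ such that $0<G\le1/4$, $1/4\le H\le1/2$, and both functions are $1/2$-smooth.

Give actions $0,1,2$ the probabilities

$$1-G-H,\qquad G,\qquad H.$$

This policy is strictly positive and satisfies Assumption 3.1 with $L=1$.

Action $0$ pays $(1-A_0)/2$, and the other two actions pay $(1+A_0)/2$. Use the estimate $\tilde A=R(a)-R(0)$. It satisfies Assumption 3.2, vanishes for action $0$, and equals $A_0$ otherwise. The objective is $V=R(0)+A_0(G+H)$.

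**Step 3: the exact dynamics.** Draws of action $0$ contribute nothing to (3). Whenever $\xi_J$ equals an integer $j$, draws of action $2$ change only $y_j$. Their ratios lie in $[1/2,2]$, so this change is at most $C\eta\sigma$ per inner step. Draws of action $1$ change only $\xi$.

Suppose an iteration starts at $\xi=je_J$. Action $1$ then has probability

$$p=2c_0\ell_0^2=2c_0\mu^q.$$

If it is not drawn, $\xi$ does not move. Suppose instead that it is drawn $m\ge1$ times. At a node of level $k$, its ratio is $r_k$ and its score is $2\ell_kg_k/(\ell_0^2+\ell_k^2)$. By the definition of $g_k$, one step of (3) from that node moves $\xi$ by exactly $mv_k$. The path is therefore

$$je_J\ \to\ je_J+m\ell_1e_1\ \to\ \cdots\ \to\ je_J+m\ell_Je_J=(j+m)e_J.$$

If $J=K$, this uses the whole inner loop. If $J=1$, the move is repeated $K$ times.

In both cases, the iteration ends at $\xi=j'e_J$ with $j<j'\le j+Km$. Since $\xi_J$ never decreases, no gradient has yet been evaluated with $\xi_J=j'$, and so $y_{j'}=0$. The index never exceeds $KN$.

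By induction, every outer iterate has $\xi=je_J$ for some $j$. At such an iterate,

$$\|\nabla V\|\ge c_0\sigma|\cos(\sigma y_j)|.\tag{17}$$

**Step 4: no slope is completed.** Call a maximal run of outer iterates with the same $j$ a *stay*. After $i$ iterations within a stay, $|y_j|\le C_1i\eta\sigma$ for some constant $C_1\ge1$. Hence $\sigma|y_j|\le1$ unless the stay begins with at least

$$S=\frac1{C_1\mu\sigma^2}$$

consecutive samples that avoid action $1$.

Choose $\sigma^2=c_2N^{-1/(2\kappa)}$ with $0<c_2<1/C_1$, and put $h=\mu N^{1/q}$. Then

$$S=\frac N{C_1c_2h},\qquad Np=2c_0h^q.$$

If $h\le1$, then $S>N$, and no such stay exists.

If $h>1$, the expected number of stays is at most $1+Np$. Conditionally on its start, each stay is too long with probability at most $e^{-pS}$. The probability that some stay is too long is therefore at most

$$(1+2c_0h^q)\exp\Big(-\frac{2c_0h^{q-1}}{C_1c_2}\Big).$$

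Since $q>1$, a sufficiently small constant $c_2$ makes this at most $1/10$ for all $h\ge1$.

Outside this event, (17) shows that every outer iterate satisfies

$$\|\nabla V(\theta_t)\|^2\ge c_0^2\cos^2(1)\,\sigma^2=cN^{-1/(2\kappa)}.\qquad\square$$
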